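# A short proof of strong convergence for the constrained multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that a composite projection algorithm for a consistent constrained multiple-sets split feasibility problem converges strongly in Hilbert space. No hypothesis is added to the original theorem. In particular, the regularization parameters in $(0,1)$ need only tend to zero and have a divergent sum. The proof combines one estimate for a step of the algorithm with one penalty inequality that does not involve the iterates. It uses no preliminary bound on the iterates, no asymptotic regularity, no subsequences and no case analysis. Convergence to the minimum norm solution is a special case.

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $\Omega,C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$ be nonempty closed convex sets. The constrained multiple-sets split feasibility problem asks for a point of

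$$
S=\Big\{x\in\Omega\cap\bigcap_{i=1}^N C_i \;:\; Ax\in\bigcap_{j=1}^M Q_j\Big\}. \tag{1.1}
$$

**A special case.** For $\Omega=H_1$ and $N=M=1$, this is the split feasibility problem of Censor and Elfving [2], for which Byrne [3] devised the CQ algorithm. The version with several sets is due to Censor, Elfving, Kopf and Bortfeld [4].

The paper [1] combines a CQ-type step with a viscosity step of the kind studied in [5, 6] and proves strong convergence [1, Theorem 3.6]. Its proof first bounds the iterates. It then obtains asymptotic regularity from the Baillon–Haddad theorem, the calculus of averaged mappings and Suzuki's lemma. It concludes with the demiclosedness principle and Xu's lemma on real sequences.

Shorter routes to theorems of this type are known. Maingé's method [7], applied to split feasibility in [8], distinguishes two cases according to whether the error is eventually monotone. The lemmas of [9, 10] package this distinction, and [11, Lemma 3.1] is a recent relative. Another device, used by Yao and coauthors (see, e.g., [12]), keeps the residual divided by the parameter inside the remainder of Xu's lemma. These methods still bound the iterates and then examine subsequences of them.

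The closest argument we know is that of May [13, Section 4], which builds on [14]. It treats a regularized gradient-projection method and bounds the main remainder by its worst value over the constraint set. It assumes decreasing parameters and a regularizing operator that is a gradient. It uses weak convergence of the Tikhonov minimizers, summability of $\|x_{n+1}-x_n\|^2$ and Xu's lemma.

In this paper we also bound the remainder independently of the iterates. We arrange the basic estimate so that the remainder is a strongly concave quadratic minus a convex penalty. Its superlevel sets are then bounded, closed and convex, and they shrink as the penalty grows. At each positive level they have no common point, so one of them is empty. This gives a linear recursion for the error, and the full theorem of [1] follows by induction. Besides basic Hilbert space facts, the only result we use without proof is Banach's contraction principle.

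## 2 Preliminaries

### 2.1 Concepts

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. The metric projection $P_K$ is nonexpansive, and $z=P_Kx$ if and only if

$$
z\in K\quad\text{and}\quad \langle x-z,\,y-z\rangle\le 0\quad\text{for all }y\in K. \tag{2.1}
$$

For $x\in H$ and $y\in K$, this inequality can be rewritten in either of the forms

$$
\|P_Kx-y\|^2\le\langle x-y,\,P_Kx-y\rangle, \tag{2.2}
$$

$$
\|x-P_Kx\|^2\le\langle x-P_Kx,\,x-y\rangle. \tag{2.3}
$$

A $\rho$-contraction is a mapping with Lipschitz constant $\rho\in[0,1)$. A bounded linear operator $B$ on $H$ is strongly positive with coefficient $\alpha>0$ if $\langle Bx,x\rangle\ge\alpha\|x\|^2$ for all $x$. We disregard the trivial space $H=\{0\}$, so that $\|B\|\ge\alpha$.

### 2.2 Mathematical model

Fix weights $\alpha_i,\beta_j>0$. As in [1, 4], put

$$
g(x)=\frac12\sum_{i=1}^N\alpha_i\|x-P_{C_i}x\|^2+\frac12\sum_{j=1}^M\beta_j\|Ax-P_{Q_j}Ax\|^2,
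$$

$$
\nabla g(x)=\sum_{i=1}^N\alpha_i(I-P_{C_i})x+\sum_{j=1}^M\beta_jA^*(I-P_{Q_j})Ax,
\qquad
L=\sum_{i=1}^N\alpha_i+\|A\|^2\sum_{j=1}^M\beta_j.
$$

We need only this formula for $\nabla g$, not the fact that it is the gradient of $g$. The squared distance to a nonempty convex set is nonnegative, continuous and convex, and hence so is $g$. In particular, $S=\{x\in\Omega:g(x)=0\}$ is closed and convex.

### 2.3 A well-known lemma

The following classical fact takes the place of weak compactness.

**Lemma 2.1** *If $D_1\supset D_2\supset\cdots$ are nonempty bounded closed convex subsets of a Hilbert space, then $\bigcap_kD_k\ne\emptyset$.*

*Proof* Let $z_k=P_{D_k}0$. For $m\ge k$ we have $z_m\in D_k$, so (2.1) gives
$$\|z_m-z_k\|^2\le\|z_m\|^2-\|z_k\|^2 .$$
Thus the bounded sequence $\{\|z_k\|^2\}$ is nondecreasing, and $\{z_k\}$ is Cauchy. Its limit lies in every $D_k$. $\square$

## 3 Main results

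We consider the following algorithm from [1].

**Algorithm 3.1** Let $f:H_1\to H_1$ be a $\rho$-contraction, and let $B$ be a self-adjoint bounded linear operator on $H_1$ that is strongly positive with coefficient $\alpha$. Choose $0<\gamma<2/L$, a number $\sigma>0$ with $\sigma\rho<\alpha$, and a sequence $\{\xi_n\}\subset(0,1)$. Starting from any $x_0\in H_1$, set

$$
u_n=P_\Omega\big(\xi_n\sigma f(x_n)+(I-\xi_nB)x_n\big),\qquad
x_{n+1}=P_\Omega\big(u_n-\gamma\nabla g(u_n)\big). \tag{3.1}
$$

Throughout, we write

$$
\mu=\alpha-\sigma\rho>0,\qquad c=2\gamma(2-\gamma L)>0,\qquad G_t=I+t(\sigma f-B),
$$

so that $u_n=P_\Omega G_{\xi_n}x_n$. Each half of (3.1) satisfies a standard estimate; compare [6] for (a) and [8] for (b).

**Fact 3.2**

(a) *If $0<t\le1/\|B\|$, then $G_t$ is a $(1-\mu t)$-contraction.*

(b) *If $p\in S$ and $u\in H_1$, then $\|P_\Omega(u-\gamma\nabla g(u))-p\|^2\le\|u-p\|^2-c\,g(u)$.*

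*Proof* (a) The self-adjoint operator $I-tB$ satisfies $0\le\langle(I-tB)x,x\rangle\le(1-t\alpha)\|x\|^2$, so its norm is at most $1-t\alpha$. Adding $t\sigma f$ raises the Lipschitz constant by at most $t\sigma\rho$.

(b) Apply (2.3) to $u$ and $p\in C_i$, and to $Au$ and $Ap\in Q_j$. The weighted sum of these inequalities is $\langle\nabla g(u),u-p\rangle\ge2g(u)$. The triangle and Cauchy–Schwarz inequalities give

$$
\|\nabla g(u)\|^2\le\Big(\sum_i\alpha_i\|u-P_{C_i}u\|+\sum_j\beta_j\|A\|\,\|Au-P_{Q_j}Au\|\Big)^2\le2Lg(u).
$$

Hence $\|u-\gamma\nabla g(u)-p\|^2\le\|u-p\|^2-(4\gamma-2\gamma^2L)g(u)$. Since $P_\Omega$ is nonexpansive and fixes $p$, (b) follows. $\square$

We can now prove [1, Theorem 3.6].

**Theorem 3.3** *In the setting of Algorithm 3.1, assume that $S\ne\emptyset$ and that*

(i) $\lim_{n\to\infty}\xi_n=0$;

(ii) $\sum_{n=0}^\infty\xi_n=\infty$.

*Then $\{x_n\}$ converges strongly to the unique solution of the variational inequality*

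$$
x^*\in S,\qquad\langle\sigma f(x^*)-Bx^*,\,x-x^*\rangle\le0\quad\text{for all }x\in S. \tag{3.2}
$$

*Proof* By (2.1), the solutions of (3.2) are the fixed points of $P_SG_{1/\|B\|}$. This mapping is a contraction by Fact 3.2(a), so there is exactly one solution $x^*$. Put

$$
v=\sigma f(x^*)-Bx^*,\qquad h(u)=2\langle v,u-x^*\rangle-\mu\|u-x^*\|^2,
$$

and fix $\varepsilon>0$.

*The penalty inequality.* Consider the decreasing sequence of sets

$$
D_k=\{u\in\Omega:\ h(u)\ge\mu\varepsilon+k\,g(u)\},\qquad k=1,2,\dots.
$$

They are closed and convex because $h-kg$ is continuous and concave. They are bounded because $h(u)\ge0$ forces $\|u-x^*\|\le2\|v\|/\mu$. A point $u$ common to all of them would have $h(u)>0$ and $g(u)=0$. It would therefore lie in $S$, where $h\le0$ by (3.2), a contradiction. By Lemma 2.1, some $D_k$ is empty. For this $k$,

$$
h(u)<\mu\varepsilon+k\,g(u)\qquad\text{for all }u\in\Omega. \tag{3.3}
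$$

*The recursion.* By (i), there is $m$ such that $\xi_n\le\min\{1/\|B\|,\,c/k\}$ for all $n\ge m$. Let $n\ge m$. Since $G_{\xi_n}x^*=x^*+\xi_nv$, inequality (2.2), Fact 3.2(a) and $2ab\le a^2+b^2$ give

$$
\begin{aligned}
2\|u_n-x^*\|^2
&\le2\langle G_{\xi_n}x_n-G_{\xi_n}x^*,\,u_n-x^*\rangle+2\xi_n\langle v,u_n-x^*\rangle\\
&\le(1-\mu\xi_n)\big(\|x_n-x^*\|^2+\|u_n-x^*\|^2\big)+2\xi_n\langle v,u_n-x^*\rangle\\
&=\|u_n-x^*\|^2+(1-\mu\xi_n)\|x_n-x^*\|^2+\xi_nh(u_n).
\end{aligned}
$$

Subtract $\|u_n-x^*\|^2$ from both sides. Using Fact 3.2(b), and then (3.3) with $k\xi_n\le c$, we get

$$
\begin{aligned}
\|x_{n+1}-x^*\|^2
&\le(1-\mu\xi_n)\|x_n-x^*\|^2+\xi_nh(u_n)-c\,g(u_n)\\
&\le(1-\mu\xi_n)\|x_n-x^*\|^2+\mu\xi_n\varepsilon.
\end{aligned}
$$

As $0\le1-\mu\xi_n<1$ for $n\ge m$, induction yields

$$
\|x_n-x^*\|^2\le\varepsilon+\|x_m-x^*\|^2\prod_{l=m}^{n-1}(1-\mu\xi_l),\qquad n\ge m.
$$

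The product tends to $0$ by (ii). Since $\varepsilon>0$ was arbitrary, $x_n\to x^*$. $\square$

**Remark 3.4** The estimate of $\|u_n-x^*\|^2$ starts as in [1], but there the term $-\mu\xi_n\|u_n-x^*\|^2$ is discarded, and the gradient step is then used only as a nonexpansive mapping. We keep both that term and $-c\,g(u_n)$. The first makes the sets $D_k$ bounded, so (3.3) holds on all of $\Omega$ and no bound on the iterates is needed. The second absorbs the penalty in (3.3), so we never have to show that a residual tends to zero.

Inequalities like (3.3) have precedents. Besides [13, 14], balancing a perturbation against a growing penalty is familiar from hierarchical minimization [15, 16]. Replacing sequential weak compactness by a uniform statement about approximate solutions is a theme of proof mining [17, 18].

The two special cases considered in [1] follow at once.

**Algorithm 3.5** Let $f$, $\gamma$ and $\{\xi_n\}$ be as in Algorithm 3.1, and let $\sigma>0$ satisfy $\sigma\rho<1$. Starting from any $x_0\in H_1$, set

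$$
x_{n+1}=P_\Omega(I-\gamma\nabla g)P_\Omega\big(\xi_n\sigma f(x_n)+(1-\xi_n)x_n\big). \tag{3.4}
$$

**Corollary 3.6** *If $S\neq\emptyset$ and* (i), (ii) *hold, then the sequence* (3.4) *converges strongly to the unique $x^*\in S$ with $\langle\sigma f(x^*)-x^*,x-x^*\rangle\le0$ for all $x\in S$.*

*Proof* Take $B=I$ and $\alpha=1$ in Theorem 3.3. $\square$

**Algorithm 3.7** Let $\gamma$ and $\{\xi_n\}$ be as in Algorithm 3.1. Starting from any $x_0\in H_1$, set

$$
x_{n+1}=P_\Omega(I-\gamma\nabla g)P_\Omega\big((1-\xi_n)x_n\big). \tag{3.5}
$$

**Corollary 3.8** *If $S\neq\emptyset$ and* (i), (ii) *hold, then the sequence* (3.5) *converges strongly to the point of $S$ of least norm.*

*Proof* Take $f=0$ in Corollary 3.6. By (2.1), the limit is $P_S0$. $\square$
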